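# DOMINATED CONSISTENCY OF THE HERMITE SERIES DENSITY ESTIMATE IN INFINITELY MANY VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $S_Nf$ be the Hermite (Wiener chaos) expansion of a function of infinitely many Gaussian variables, cut at total degree $N$. The function $\sup_{N\in\Lambda}|S_Nf|$ is square integrable for all $f\in L_2$ if and only if $\Lambda$ is a finite union of lacunary sequences. The same condition characterizes the sets of degrees for which the Hermite series estimate converges with a square integrable majorant, for all $L_2$ densities and all slowly growing parameters. The $L_2$ norm of the operator $\max_{N\le L}|S_N|$ has the exact order $\log L$. If the ratio of consecutive degrees tends to one, the bias is unbounded almost everywhere for some continuous density lying between $1/2$ and $3/2$.

**Key words:** density estimate, functional data, Hermite series, Wiener chaos, maximal inequality, lacunary sequence.

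## 1. Introduction

For densities on the line, Greblicki and Pawlak (1985) gave conditions on the number of terms which are necessary and sufficient for the Hermite series estimate to be consistent almost everywhere throughout $L_p$, $p>1$. These conditions restrict only the speed at which that number grows. The values it passes through do not matter, because the bias is controlled by the theorems of Carleson (1966) and Hunt (1968).

When the observations are curves, densities are taken with respect to the Wiener measure and expanded in Hermite polynomials of infinitely many variables, see Cameron and Martin (1947). Such estimates were studied by Dabo-Niang (2004) and by Delaigle and Meister (2019), who truncate by total degree and bound the mean integrated square error. Classical tools give two facts about the pointwise bias. The Menshov–Rademacher inequality bounds the largest of $L$ partial sums at the cost of a factor $\log L$. An argument of Kolmogorov (1924), combined with the maximal theorem of Stein (1970), removes this factor along lacunary sequences.

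In this paper we prove that neither fact can be improved. A set of degrees admits an $L_2$ maximal inequality only if it is a finite union of lacunary sequences, however sparse or irregular it is otherwise (Theorem 1). The factor $\log L$ is attained (Theorem 3), so in this respect the chaos decomposition is as bad as the worst orthogonal system. The failure reaches continuous densities bounded away from zero and infinity (Theorems 2 and 4). For degrees whose consecutive ratios have a limit, this gives a necessary and sufficient condition for weak, mean square and complete consistency at almost all points.

The reason for Theorem 1 is Lemma 6. Up to a common factor and a small error, finitely many Walsh functions can be placed in chaoses of prescribed high degrees, in any order.

Our examples use unboundedly many variables and do not decide convergence in a fixed dimension. For Riesz means in that setting, see Chen et al. (2020). For irregular sets of degrees, we do not characterize almost everywhere convergence without a majorant.

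## 2. The estimate

Let $\gamma$ be the standard Gaussian product measure on $\mathbb R^\infty$, which carries the product topology. Let $X_1,\dots,X_n$ be independent observations with a density $f\in L_2(\gamma)$. By $h_j$ we denote the Hermite polynomials orthonormal for the standard normal law. For a finitely supported multi-index $\alpha$, put $h_\alpha(x)=\prod_ih_{\alpha_i}(x_i)$. Let $\mathcal H_j$ be the closed span of the $h_\alpha$ with $|\alpha|=j$, and let $S_N$ be the projection on $\mathcal H_0\oplus\dots\oplus\mathcal H_N$. The estimate is

$$\hat f_n(x)=\sum_\alpha\hat a_\alpha h_\alpha(x),\qquad \hat a_\alpha=\frac1n\sum_{i=1}^nh_\alpha(X_i),$$

where $|\alpha|\le N(n)$ and $\alpha$ is supported on the first $D(n)$ coordinates. Thus $E\hat f_n=\Pi_DS_Nf$, where $\Pi_D$ integrates out the remaining coordinates. We use the conditions

$$N(n)\to\infty,\qquad D(n)\to\infty, \tag{1}$$

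$$\frac{N(n)+D(n)}{\log n}\to0. \tag{2}$$

The degrees $N(n)$ are taken from a set $\Lambda=\{L_1<L_2<\dots\}$ of positive integers. This set is a finite union of lacunary sequences exactly when

$$\sup_{L\ge1}\#\big(\Lambda\cap[L,2L)\big)<\infty. \tag{3}$$

By *dominated consistency* we mean that

$$\lim_{m\to\infty}E\int\sup_{n\ge m}(\hat f_n-f)^2\,d\gamma=0. \tag{4}$$

It implies both almost sure convergence at almost all points and convergence of the mean integrated square error.

## 3. Lemmas

Functions may be complex valued, and $\|\cdot\|$ is the $L_2$ norm. The letters $c,C$ denote positive absolute constants. The Menshov–Rademacher inequality, see Kashin and Saakyan (1989), says that for orthogonal $F_1,\dots,F_L$

$$\Big\|\max_{l\le L}|F_1+\dots+F_l|\Big\|\le C\log(L+1)\,\|F_1+\dots+F_L\|. \tag{5}$$

We build our examples on tori and then transfer them to $\gamma$. Let $\mathbb T$ be $[-1/2,1/2)$ with addition modulo one, and let $e(u)=e^{2\pi iu}$. A *block* is a torus with one coordinate $\theta$ and finitely many pairs of coordinates $(y_i,\beta_i)$. Its *admissible* characters are

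$$e\Big(\tau\theta+\sum_i(\kappa_iy_i+\sigma_i\beta_i)\Big),\qquad\tau,\kappa_i\in\mathbb Z,\quad\sigma_i\in\{0,1\}.$$

The *level* of this character is $\tau+\sum_i\sigma_i\kappa_i$.

A *system* is a finite product of blocks, each with a positive integer weight. Its admissible characters are the products of those of the blocks, and their levels are the weighted sums of the block levels. A function $F$ is admissible if it lies in their closed span. We then write $F_j$ for its part of level $j$ and put $U_sF=\sum_je(js)F_j$.

The first two lemmas borrow two devices from quantum computation: the repetition code of Shor (1995) and the small plane rotation of Grover (1997).

**Lemma 1.** *Let $K\ge8$ be a multiple of $4$, $M\ge1$, $W=M(K/2+1)$ and $H=(K/2)^{W/2}$. On the block with $W$ pairs there are admissible functions $A,B$ of level $0$ which, for every fixed $\theta$, are orthonormal and have the following properties.*

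*(a) They are bounded by $4^MH$ and vanish outside a common set of measure at most $H^{-2}$.*

*(b) If $|\theta|\ge1/4+1/K$, then $|A|\le H$ and $B=\pm A$ at each point.*

*(c) If $|\theta|\le1/4$, then $\int|AB|\le e^{-M/3}$. Moreover, under the probability density $|A|^2$,*

$$P\big\{|\log(|A|/H)-M/2|>u\sqrt M\big\}\le2e^{-cu^2},\qquad0\le u\le\sqrt M.$$

*Proof.* Let $I=[0,1/K)$. To each integer $j$ with $|j|\le K/4$ assign $M$ pairs, and on each of them put

$$a^\pm=\sqrt{K/2}\,\big[1_I(y)\pm e(\beta)1_I(y-\theta+j/K)\big].$$

Let $A$ be the product of all the $a^+$, and $B$ that of all the $a^-$. Expanding $1_I$ in its Fourier series shows that both have level $0$. For fixed $\theta$ the functions $a^+,a^-$ are orthonormal, and hence so are $A,B$.

The two intervals in $a^\pm$ overlap in a fraction $\rho_j=(1-K|\theta-j/K|)_+$ of their length. At most two $\rho_j$ are nonzero, which gives (a). In case (b) all of them vanish.

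In case (c), $\sum_j\rho_j=1$ and

$$\int|a^+a^-|=1-\rho_j+\frac2\pi\rho_j\le e^{-\rho_j/3}.$$

Under $|A|^2$, the variable $\log(|A|/H)$ is a sum of independent terms. A term with index $j$ is $0$ with probability $1-\rho_j$. Otherwise it is $\log|1+e(\beta)|$, where $\beta$ has the density $1+\cos2\pi\beta$. This last variable has mean $1/2$ and exponential tails. At most $2M$ terms are not identically zero, so Bernstein's inequality completes the proof. ∎

From now on $k$ is a large integer and $\varepsilon=2^{-k/2}$.

**Lemma 2.** *On a block with $O(k^2\varepsilon^{-2})$ pairs there are a set $Y$ and admissible functions $v_0,v_1$ of levels $0,1$ such that $\phi=v_0+v_1$ has norm one and, uniformly in $s$,*

$$\omega(s):=\big\langle v_0+e(s)v_1,\ e(s1_Y)\phi\big\rangle=1-\frac{i\varepsilon}{\pi}\sin2\pi s+O(\varepsilon^2). \tag{6}$$

*For some number $H_1$, we have $|\phi|\le e^{10k^2}H_1$, and $\phi$ vanishes outside a set of measure at most $H_1^{-2}$.*

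*Proof.* Apply Lemma 1 with $K=2^k$ and $M=6k$. Take $k$ copies $A_i,B_i$ with separate pairs and a common $\theta$. Put

$$P=\prod_{i=1}^kA_i,\qquad u_0=\prod_{i=1}^k\frac{A_i+B_i}{\sqrt2},\qquad u_1=P-\varepsilon u_0.$$

For each $\theta$, the functions $P$ and $u_0$ are unit vectors with inner product $\varepsilon$. So $u_1\perp u_0$ and $\|u_1\|^2=1-\varepsilon^2$. Let

$$v_0=u_0/\sqrt{2-\varepsilon^2},\qquad v_1=e(\theta)u_1/\sqrt{2-\varepsilon^2}.$$

The last assertion follows from Lemma 1(a), with $H_1=H^k$. We define $Y$ by its sections in $\theta$.

For $|\theta|>1/4$, let $Y=\{u_0=0\}$. Suppose that $|\theta|\ge1/4+1/K$. Wherever $u_0\ne0$ we then have $B_i=A_i$ for all $i$, and so $u_1=0$. Hence $1_Yu_0=1_{Y^c}u_1=0$. The values of $\theta$ with $1/4<|\theta|<1/4+1/K$ have measure $2\varepsilon^2$.

For $|\theta|\le1/4$, let $Y=\bigcap_iY_i$, where $Y_i=\{|A_i|>|B_i|\}$. By Lemma 1(c), $\int\min(|A_i|,|B_i|)^2\le e^{-2k}$. So both $1_{Y_i}A_i$ and $1_{Y_i}(A_i+B_i)$ are within $e^{-k}$ of $A_i$ in norm. Since $ke^{-k}=O(\varepsilon^2)$, taking products gives $1_YP=P+O(\varepsilon^2)$ and $1_Yu_0=\varepsilon P+O(\varepsilon^2)$. Therefore, in norm,

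$$1_Yu_0=\varepsilon u_1+O(\varepsilon^2),\qquad1_{Y^c}u_1=-\varepsilon u_0+O(\varepsilon^2).$$

Integrating over $\theta$ and using $\int_{-1/4}^{1/4}e(\pm\theta)\,d\theta=1/\pi$, we obtain

$$g_0:=\langle1_Yv_0,\phi\rangle=\frac\varepsilon{2\pi}+O(\varepsilon^2),\qquad g_1:=\langle1_{Y^c}v_1,\phi\rangle=-\frac\varepsilon{2\pi}+O(\varepsilon^2).$$

As $\omega(s)=1+(e(-s)-1)g_0+(e(s)-1)g_1$, (6) follows. ∎

In (6) the phase is of order $\varepsilon$, while the loss of modulus is only $O(\varepsilon^2)$. Products can therefore accumulate phase with almost no loss. Given weights $\lambda_1,\dots,\lambda_m$, form the system of $m$ copies of this block. Put $\Phi=\phi\otimes\dots\otimes\phi$ and $t=\sum_i\lambda_i1_Y^{(i)}$, where the superscript indicates the copy. Then

$$Z(s):=\langle U_s\Phi,\ e(st)\Phi\rangle=\prod_{i=1}^m\omega(\lambda_is). \tag{7}$$

We shall make the phase a multiple of $w_b(s)=\sum_{a\le b}a^{-1}\sin2\pi as$. These odd functions are uniformly bounded and tend to $\pi(1/2-s)$ in $L_2(0,1)$. For $0<s\le1/2$ the error is $O(1/(bs))$.

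Let $\lambda_0=\lceil e^{1/\varepsilon}\rceil$. For admissible $F$ put $F^*=\max_{0\le l<\lambda_0}|F_0+\dots+F_l|$. By (5),

$$\|F^*\|\le C\varepsilon^{-1}\|F\|. \tag{8}$$

**Lemma 3.** *There are $m\le\varepsilon^{-2}$ weights, with sum less than $\lambda_0$, for which $\int\Phi^*|\Phi|\ge c/\varepsilon$.*

*Proof.* Let $c_0<1/2$ be a small constant. Put $b=\lfloor e^{c_0/\varepsilon}\rfloor$, $\ell=\sum_{a\le b}1/a$ and $m=\lfloor\ell/\varepsilon\rfloor$. For large $k$ we have $m\varepsilon^2\le2c_0$ and $mb<\lambda_0$. Choose the weights independently, each equal to $a\le b$ with probability $1/(a\ell)$.

The function $Z$ is a trigonometric polynomial of degree at most $mb$, bounded by one. Its coefficients are $z_j=\int\Phi_{t+j}\overline\Phi$. Hence

$$3\int\Phi^*|\Phi|\ge\Big|\sum_j\operatorname{sgn}(j)z_j\Big|=\Big|\int_0^{1/2}\big(Z(s)-Z(-s)\big)\cot\pi s\,ds\Big|.$$

Since $|Z(s)-Z(-s)|\le\min(2,4\pi mbs)$, the interval $(0,1/b)$ contributes $O(\log m)=O(k)$. For $1/b\le s\le1/2$, (6) and (7) give

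$$EZ(\pm s)=\Big(1\mp\frac{i\varepsilon}{\pi\ell}w_b(s)+O(\varepsilon^2)\Big)^m=e^{\mp i/2}+O\Big(c_0+s+\frac1{bs}\Big).$$

The expectation of the last integral thus has modulus at least $\pi^{-1}(2\sin\frac12-Cc_0)\log b-Ck$. For small $c_0$ this exceeds $c/\varepsilon$, so some choice of weights has the required property. ∎

We shall need to replace $\Phi$ by a trigonometric polynomial. It has fewer than $\varepsilon^{-5}$ coordinates. Shifting one coordinate $\theta$ or $y$ by $u$ changes each factor $a^\pm$ by at most $C(K|u|)^{1/2}$ in norm, uniformly in $\theta$. Telescoping the products shows that $\Phi$ changes by at most $C\varepsilon^{-6}|u|^{1/2}$. Let $\Phi^\flat$ be its Fejér mean of order $\varepsilon^{-26}$ in all the coordinates $\theta$ and $y$. Each coordinate contributes an error $O(\varepsilon^{7})$, and so

$$\|\Phi^\flat-\Phi\|\le C\varepsilon^2. \tag{9}$$

This operation preserves admissibility and levels. It increases neither the $L_2$ norm nor the supremum norm.

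**Lemma 4.** *Let a system have $W$ coordinates of the types $\theta$ and $y$. Consider the admissible trigonometric polynomials in which each frequency $\tau$ or $\kappa_i$, multiplied by the weight of its block, is at most $\Omega\ge1$ in modulus. Let $T\ge2W\Omega^2$ be an integer and $d=3W$. There are linear isometries $F\mapsto F^\circ\in L_2(\mathbb T^d)$ and $F\mapsto\tilde F\in L_2(\gamma)$ with the following properties.*

*(a) $F^\circ$ is $F$ composed with a fixed measure preserving map and multiplied by a fixed function of modulus one. A character of level $j$ becomes $e(\xi\cdot x)$, where $\xi\ne0$ and*

$$0\le|\xi|^2-W(2T^2+1)-4Tj\le T.$$

*(b) The image $\tilde F_j$ of $F_j$ is a polynomial in $\mathcal H_{W(2T+1)+2j}$. On $(\mathbb R^\infty,\gamma)$ there are a uniform random point $x\in\mathbb T^d$ and an independent variable $\varrho\ge0$, $\|\varrho\|=1$, such that the differences $\tilde F_j-\varrho F_j^\circ(x)$ are orthogonal and have norms at most $C\Omega(W/T)^{1/2}\|F_j\|$.*

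*Proof.* Treat each $\theta$ as a pair with $\kappa=\tau$ and $\sigma=1$. To a pair in a block of weight $\lambda$ assign the three frequencies

$$\big((2\sigma-1)T+\lambda\kappa,\quad T+\lambda\kappa,\quad2\sigma-1\big).$$

Together they form $\xi\in\mathbb Z^d$. Up to a fixed character, this is the substitution $y=\lambda(x_1+x_2)$, $\beta=2Tx_1+2x_3$. It is a surjective homomorphism and so preserves measure. Moreover,

$$|\xi|^2=W(2T^2+1)+4Tj+2\sum\lambda^2\kappa^2,\qquad\sum_i|\xi_i|=W(2T+1)+2j.$$

The first identity proves (a).

Let $z_1,\dots,z_d$ be independent standard complex Gaussian variables formed from the coordinates of $\mathbb R^\infty$. Write $z_i=|z_i|e(x_i)$. Replace $e(\xi\cdot x)$ by $\varrho_\xi e(\xi\cdot x)$, where

$$\varrho_\xi=\prod_i|z_i|^{|\xi_i|}\big/\sqrt{|\xi_i|!}.$$

The result is a unit vector and a product of powers of $z_i$ or $\bar z_i$. Being a homogeneous harmonic polynomial, it lies in the chaos of degree $\sum_i|\xi_i|$.

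Let $\varrho$ be the value of $\varrho_\xi$ when all $\kappa$ vanish. It does not depend on the $\sigma$. Since $(\log\Gamma)''(u+1)\le1/u$,

$$\frac{\Gamma(T+l/2+1)}{\sqrt{T!\,(T+l)!}}\ge1-\frac{Cl^2}{T},\qquad|l|\le T/2.$$

Hence $\|\varrho_\xi-\varrho\|^2\le CW\Omega^2/T$. The functions $(\varrho_\xi-\varrho)e(\xi\cdot x)$ are orthogonal, which proves (b). ∎

The next lemma finds two elements of different chaoses which nearly agree, up to sign, at each point. Put

$$\Delta(\psi_0,\psi_1)=\big\|\min(|\psi_0-\psi_1|,\,|\psi_0+\psi_1|)\big\|.$$

This quantity is continuous in each argument with respect to the norm.

**Lemma 5.** *For every $\eta>0$ there is an integer $p$ such that, for all integers $a\ge1$, some polynomials $\psi_0\in\mathcal H_{ap}$ and $\psi_1\in\mathcal H_{a(p+2)}$ of norm one satisfy $\Delta(\psi_0,\psi_1)<\eta$.*

*Proof.* Let $\delta$ be small, and fix $b$ such that $w_b$ is within $\delta$ of $\pi(1/2-s)$ in $L_2(0,1)$. In (7), use the weight $l$ exactly $\lfloor\pi/(l\varepsilon)\rfloor$ times, for each $l\le b$. Let $\Phi'$ be the product of the copies of $v_0-v_1$, and let $r$ be the product of the copies of $(-1)^{1_Y}$. As $k\to\infty$, we have $m\varepsilon^2\to0$. Hence, uniformly in $s$,

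$$\langle U_s\Phi,e(st)\Phi\rangle\to e^{-iw_b(s)},\qquad\langle U_s\Phi',e(st)r\Phi\rangle=\prod_i\omega(\lambda_is+\tfrac12)\to e^{iw_b(s)}.$$

All four vectors have norm one, so $\|U_s\Phi'-e^{2iw_b(s)}rU_s\Phi\|\to0$ uniformly. Note that $e^{2\pi i(1/2-s)}=-e(-s)$. For large $k$, Parseval's identity gives

$$\sum_j\|\Phi'_{j-1}+r\Phi_j\|^2=\int_0^1\|U_s\Phi'+e(-s)rU_s\Phi\|^2ds<9\delta^2=9\delta^2\sum_j\|\Phi_j\|^2.$$

Thus $\|\Phi'_{j-1}+r\Phi_j\|<3\delta\|\Phi_j\|$ for some $j$. After normalization we have unit vectors of consecutive levels with $\Delta<6\delta$. Approximate them by trigonometric polynomials of the same levels, and apply Lemma 4 with large $T$. This proves the case $a=1$ and determines $p$.

For general $a$, substitute for the variables of $\psi_0,\psi_1$ independent copies of

$$\Xi=M^{-1/2}\sum_{i\le M}h_a(x_i),$$

as in Dynkin and Mandelbaum (1983). As $M\to\infty$, $\Xi$ tends in law to a standard normal variable and each of its moments stays bounded. So the norms and $\Delta$ tend to their former values.

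Let $e_j\in\mathcal H_{aj}$ be the $j$-th elementary symmetric function of $h_a(x_1),\dots,h_a(x_M)$, scaled to norm one. It is orthogonal to $\Xi^l$ for $l<j$. Therefore

$$\langle h_j(\Xi),e_j\rangle=\Big(j!\binom Mj M^{-j}\Big)^{1/2}\to1.$$

Since $\|h_j(\Xi)\|\to1$, it follows that $\|h_j(\Xi)-e_j\|\to0$. The substituted polynomials are thus within $o(1)$ of $\mathcal H_{ap}$ and $\mathcal H_{a(p+2)}$. Project them on these spaces and normalize. ∎

**Lemma 6.** *For every $q\ge1$ and $\eta>0$ there is an integer $R$ with the following property. Let $L$ be an integer, and let $j\ge0$ be a function on $\mathbb Z_2^q$ whose values are multiples of $2^q$, with $j(0)=0$ and $0<\max j\le L/R$. Then there are unit vectors $\Psi_\chi\in\mathcal H_{L+j(\chi)}$ and a measurable map $\zeta:\mathbb R^\infty\to\mathbb Z_2^q$ such that*

$$\|\Psi_\chi-(-1)^{\chi\cdot\zeta}\Psi_0\|\le\eta,\qquad\chi\in\mathbb Z_2^q.$$

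*Under $|\Psi_0|^2d\gamma$, the law of $\zeta$ is within $\eta$ of the uniform law in total variation.*

*Proof.* Regard $\chi\cdot u$ as an element of $\{0,1\}$, and let $J=\max j$. The Walsh expansion of $j$ can be written as

$$j(\chi)=\sum_{u\ne0}2c_u\,(\chi\cdot u),\qquad c_u=-2^{-q}\sum_\chi j(\chi)(-1)^{\chi\cdot u}.$$

The $c_u$ are integers, and $|c_u|\le J$.

Apply Lemma 5 with a small tolerance $\eta'$. For each $u\neq0$ take a pair $\psi_0,\psi_1$ with $a=J+1+c_u$ and a pair $\psi_0',\psi_1'$ with $a=J+1$, always in new variables. Put

$$\psi_{u,0}=\psi_0\psi_1',\qquad\psi_{u,1}=\psi_1\psi_0'.$$

The degree of $\psi_{u,1}$ is that of $\psi_{u,0}$ plus $2c_u$. The degree of $\psi_{u,0}$ is at most $5J(p+2)$.

There is a function $r=\pm1$ with $\|\psi_1-r\psi_0\|<\eta'$. As $\psi_0\perp\psi_1$, its mean under $|\psi_0|^2$ is less than $\eta'$ in modulus. Let $r'$ be the corresponding function for the second pair, and put $r_u=rr'$. Then $\|\psi_{u,1}-r_u\psi_{u,0}\|<2\eta'$.

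Take $R=5\cdot2^q(p+2)$ and

$$\Psi_\chi=h_{L'}(x_0)\prod_{u\ne0}\psi_{u,\chi\cdot u},\qquad\zeta=\sum_{u:\,r_u=-1}u.$$

Here $x_0$ is one more variable, and $L'\ge0$ is chosen so that $\Psi_0\in\mathcal H_L$. We have $\prod_ur_u^{\chi\cdot u}=(-1)^{\chi\cdot\zeta}$. Under $|\Psi_0|^2$, the $r_u$ are independent and their means are less than $\eta'$ in modulus. Both assertions follow when $\eta'$ is small in terms of $q$ and $\eta$. ∎

The preceding examples have their mass on small sets. The next two lemmas give bounded examples whose partial sums are large with a fixed probability. For a trigonometric polynomial $G$, let $G_{[r]}$ be the sum of its terms with $|\xi|^2\le r$.

**Lemma 7.** *Let $Q=\lfloor e^{C/\varepsilon}\rfloor$, with $C$ large enough. For some $d\le Q$ there is a real trigonometric polynomial $G$ on $\mathbb T^d$, with frequencies $0<|\xi|^2\le Q$, such that $\int e^{|G|}\le150$ and*

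$$\max_r|G_{[r]}|>c\,\varepsilon^{-1/2}k^{-3/2}$$

*on a set of measure at least $1/15$.*

*Proof.* Let $a=10k^2$. To the system of Lemma 3 add a block of weight $\lambda_0$ with first coordinate $\theta_0$. On it take the function $A$ and the number $H$ of Lemma 1, with $K=8$ and $M=8a\varepsilon^{-2}$. Put

$$F=\Phi A\,1_{\{|\theta_0|\ge3/8\}},\qquad\psi=\sqrt2\,|\Phi A|\,1_{\{|\theta_0|\le1/4\}}.$$

Then $\|F\|\le1=\|\psi\|$. By Lemmas 1(b) and 2, $\|F\|_\infty\le H(e^aH_1)^m$.

The nonconstant Fourier terms of the indicator in $F$ shift levels by nonzero multiples of $\lambda_0$. So $F_j=\frac14A\Phi_j$ for $0\le j<\lambda_0$, and Lemma 3 gives

$$\int F^*\psi\ge c/\varepsilon. \tag{10}$$

The proof of (9) applies to $F$ as well. By (8), we may replace $F$ with $F^\flat$ and keep (10) and both norm bounds.

We next find a set on which $F^*$ is large. Under the density $\psi^2$ the blocks are independent. In each of the first $m$ blocks, $\log(|\phi|/H_1)$ is at most $a$, and it is less than $-a$ with probability at most $e^{-2a}$. Apply the inequality of Hoeffding (1963) to these variables truncated at $-a$. Apply Lemma 1(c), with $u=k$, to the last block. It follows that, outside an event of probability $O(e^{-ck^2})$,

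$$|\log\psi-\mu|\le J:=3ak/\varepsilon,$$

where $\mu$ is a constant satisfying

$$\mu\ge\log(HH_1^m)-ma+M/2\ge\log\|F\|_\infty+J.$$

By (8) and the Schwarz inequality, the exceptional event contributes $o(1/\varepsilon)$ to (10).

Let $\mu_i=\mu-J+i$ and $V_i=\{\mu_i\le\log\psi<\mu_i+1\}$, for $0\le i\le2J$. Since $\sum_ie^{2\mu_i}|V_i|\le1$, we have

$$|V_i|\le\|F\|_\infty^{-2},\qquad\sum_ie^{\mu_i}|V_i|^{1/2}\le(2J+1)^{1/2}.$$

By (10), one of these sets, say $V$, has positive measure and satisfies

$$\int_VF^*\ge3\Gamma_0|V|^{1/2},\qquad\Gamma_0=c\,\varepsilon^{-1/2}k^{-3/2}.$$

But $\int_0^\infty\min(|V|,\Gamma_0^2/u^2)\,du=2\Gamma_0|V|^{1/2}$. So for some $u$ the measure $p$ of $V\cap\{F^*>u\}$ exceeds $\Gamma_0^2/u^2$. The function $\sqrt p\,F$ is then bounded by one and has squared norm at most $p$. Moreover, $(\sqrt pF)^*>\Gamma_0$ on a set of measure at least $p$.

Apply Lemma 4(a), with $\Omega\le e^{2/\varepsilon}$ and the least permitted $T$. Each sum of consecutive levels becomes a difference of two spherical sums. Taking the real or the imaginary part, we get a real polynomial $G'$ with frequencies as required. It satisfies $|G'|\le1$ and $\|G'\|^2\le p$, and $\max_r|G'_{[r]}|>\Gamma_0/4$ on a set of measure at least $p/2$.

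Following Stein (1961), let $G$ be the sum of $\lceil1/p\rceil$ independent uniform translates of $G'$ with independent random signs. For independent symmetric random vectors $Z_i$ and any norm, Lévy's inequality states that

$$P\{\max_i\|Z_i\|>u\}\le2P\Big\{\Big\|\sum_iZ_i\Big\|>u\Big\},$$

see Ledoux and Talagrand (1991, Chapter 2). Hence, at every $x$,

$$P\{\max_r|G_{[r]}(x)|>\Gamma_0/4\}\ge\tfrac12(1-e^{-1/2})>\tfrac16.$$

As $\cosh u\le1+u^2$ for $|u|\le1$, we also have $Ee^{|G(x)|}\le2(1+p)^{2/p}<15$. So for some realization

$$\big|\{\max_r|G_{[r]}|>\Gamma_0/4\}\big|-\frac1{150}\int e^{|G|}\ge\frac1{15},$$

which gives both assertions. ∎

**Lemma 8.** *Let $d,Q$ be as in Lemma 7, and let $v\ge Q^2$. There is a real Lipschitz function $g$ of $d$ coordinates such that $|g|\le1$, $\int g\,d\gamma=0$, and $\|S_Ng\|\le\varepsilon$ for $N\le v^2/2$. Whenever integers $N_0,\dots,N_Q$ satisfy*

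$$r+\tfrac14\le N_r/v^2\le r+\tfrac34, \tag{11}$$

*we have $\gamma\{\max_r|S_{N_r}g|>\varepsilon^{-1/2}k^{-3}\}\ge1/40$.*

*Proof.* We use a high frequency transplantation, in the spirit of Kenig, Stanton and Tomas (1982). Let $g'(x)=G(vx/2\pi)$. The law of $vx/2\pi$ on $\mathbb T^d$ has Fourier coefficients $e^{-v^2|\xi|^2/2}$. So its density lies between $1/2$ and $2$.

By the generating function of the Hermite polynomials, the squared norms of the chaos components of $e^{iv\xi\cdot x}$ form the Poisson law with mean $v^2|\xi|^2$. For $|\xi|^2\le Q$, a deviation of at least $v^2/4$ from this mean has probability at most $2e^{-cv^2/Q}$. The moduli of the coefficients of $G$ have sum at most $C(3Q)^d$. Therefore

$$\|S_{N_r}g'-G_{[r]}(v\,\cdot/2\pi)\|\le e^{-Q}.$$

Since $G_{[0]}=0$, this also gives $\|S_Ng'\|\le e^{-Q}$ for $N\le v^2/2$.

Let $g''$ be $g'$ truncated at $\pm3k$. The exponential bound in Lemma 7 gives $\|g'-g''\|^2\le Ce^{-3k}$. Put $g=(g''-\int g''d\gamma)/(6k)$. Then $\|6kg-g'\|=O(\varepsilon^2)$. By (5), $\max_r|S_{N_r}(6kg-g')|$ has norm $O(\varepsilon)$. Hence $\max_r|S_{N_r}g|>c\varepsilon^{-1/2}k^{-5/2}$ with probability at least $1/30-o(1)$, and the lemma follows. ∎

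**Lemma 9.** *If $f\in L_2$ and (2) holds, then $\sum_nE\int(\hat f_n-E\hat f_n)^4d\gamma<\infty$.*

*Proof.* The estimate is the average of the $\mathcal K(x,X_i)$, where $\mathcal K(x,y)=\sum_\alpha h_\alpha(x)h_\alpha(y)$. So the $n$-th term is at most $Cn^{-2}\|f\|\,\|\mathcal K\|_8^4$, the last norm being taken with respect to $\gamma\times\gamma$. The polynomial $\mathcal K$ has degree at most $2N$, and $\|\mathcal K\|^2=\binom{N+D}N\le2^{N+D}$. Hypercontractivity gives $\|\mathcal K\|_8\le7^N\|\mathcal K\|$, see Janson (1997, Chapter 5). By (2), the $n$-th term is at most $n^{-2+o(1)}$. ∎

## 4. Consistency

Our main result holds for arbitrary sets of degrees.

**Theorem 1.** *For any set $\Lambda$ of positive integers, the following are equivalent:*

*(i) condition (3);*

*(ii) $\|\sup_{N\in\Lambda}|S_Nf|\,\|\le C_\Lambda\|f\|$ for some finite $C_\Lambda$ and all $f\in L_2(\gamma)$;*

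*(iii) $\sup_{N\in\Lambda}|S_Nf|\in L_2(\gamma)$ for every density $f\in L_2(\gamma)$.*

The implication from (i) to (ii) is the classical argument mentioned in the Introduction. The converse shows that no condition on the growth of $L_j$ alone can replace (3). For example, (ii) fails for $\Lambda=\{M_i+l:1\le l\le i,\ i\ge1\}$, however fast $M_i$ increases.

**Corollary 1.** *Let $\Lambda$ be infinite. Dominated consistency (4) holds for all densities $f\in L_2(\gamma)$ and all sequences $N(n)\in\Lambda$, $D(n)$ satisfying (1) and (2) if and only if (3) holds.*

*Proof of Theorem 1.* Assume (i). Let $O_s$ be the Ornstein–Uhlenbeck semigroup, which multiplies $\mathcal H_j$ by $e^{-js}$. It is a symmetric Markov semigroup, so $\|\sup_s|O_sf|\,\|\le C\|f\|$, see Stein (1970, Chapter III). For $j\ge1$, the operator $S_N-O_{1/N}$ multiplies $\mathcal H_j$ by a number of modulus at most $\min(j/N,N/j)$. It annihilates $\mathcal H_0$. By (3),

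$$\sum_{N\in\Lambda}\|S_Nf-O_{1/N}f\|^2\le C_\Lambda\|f\|^2,$$

and (ii) follows.

Clearly (ii) implies (iii). Every $L_2$ function is a linear combination of $L_2$ densities. So (iii) implies (ii) by the uniform boundedness principle.

Suppose now that (3) fails. We use the tree ordering behind the divergent rearrangements of Olevskii and Ul'yanov, see Kashin and Saakyan (1989) and Karagulyan (2007).

Take a complete binary tree with $m\ge2$ generations and $q=2^m-1$ vertices. Number the vertices so that each comes after its left subtree and before its right subtree. A point $\zeta\in\mathbb Z_2^q$ defines a path from the root, which turns right at $\nu$ if $\zeta_\nu=0$ and left otherwise. Let $\varphi_\nu(\zeta)=(-1)^{\zeta_\nu}$ if the path visits $\nu$, and let $\varphi_\nu(\zeta)=0$ if it does not.

Every Walsh character occurring in $\varphi_\nu$ involves $\nu$ and otherwise only its ancestors. The $\varphi_\nu$ therefore have disjoint spectra, and $\varphi=\sum_\nu\varphi_\nu$ has norm $\sqrt m$. All right turns of a path precede all its left turns in our numbering. So $\max_\nu|\varphi_1+\dots+\varphi_\nu|$ is at least the number of right turns, whose mean is $m/2$.

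Take a small $\eta$ and the integer $R$ of Lemma 6. Some interval $[L,2L)$ contains more than $Rq2^q$ points of $\Lambda$. Divide it into $R$ equal parts. In one of them we find $l_1<\dots<l_q$ in $\Lambda$, with gaps at least $2^q$ and $l_q-l_1\le l_1/R$.

For $\chi$ in the spectrum of $\varphi_\nu$, let $j(\chi)$ be the largest multiple of $2^q$ not exceeding $l_\nu-l_1$. For all other $\chi$, let $j(\chi)=0$. Apply Lemma 6 with $l_1$ in place of $L$, and put $F=\sum_\chi\hat\varphi(\chi)\Psi_\chi$. The terms coming from $\varphi_\nu$ have degree at most $l_\nu$ and, for $\nu>1$, greater than $l_{\nu-1}$. Thus

$$S_{l_\nu}F=(\varphi_1+\dots+\varphi_\nu)(\zeta)\,\Psi_0+O_q(\eta)$$

in norm, and $F=S_{l_q}F$. As $\eta\to0$, the law of $\zeta$ under $|\Psi_0|^2$ becomes uniform. Any constant in (ii) must therefore be at least $\sqrt m/2$. Since $m$ is arbitrary, (ii) fails. ∎

*Proof of Corollary 1.* Assume (3). Theorem 1 and Doob's inequality give

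$$\Big\|\sup_D\sup_{N\in\Lambda}|\Pi_DS_Nf|\Big\|\le2C_\Lambda\|f\|.$$

By (1), $\Pi_{D(n)}S_{N(n)}$ eventually fixes any given polynomial. Approximating $f$ by polynomials, we obtain $\|\sup_{n\ge m}|E\hat f_n-f|\,\|\to0$. Together with Lemma 9 this gives (4).

If (3) fails, take a density violating (iii). Let $D(n)=\lceil\sqrt{\log(n+1)}\rceil$. Let $N(n)$ run through $\Lambda$ so slowly that (2) holds and each $L_j$ is used at some $n$ with $\|\Pi_{D(n)}f-f\|\le2^{-j}$. Then $\sup_{n\ge m}|E\hat f_n-f|\notin L_2$ for every $m$. By Jensen's inequality, the expectation in (4) is infinite. ∎

For the usual choices of $N(n)$, convergence itself fails, and boundedness of the density does not help.

**Theorem 2.** *Let (1) hold, and let the distinct values $L_1<L_2<\dots$ of $N(n)$ satisfy $L_{j+1}/L_j\to1$. Then there is a continuous density $f$, $1/2\le f\le3/2$, such that*

$$\limsup_{n\to\infty}|E\hat f_n(x)|=\infty\quad\text{for almost all }x.$$

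By Lemma 9, under (2) the random part $\hat f_n(x)-E\hat f_n(x)$ tends to zero completely and in the mean square, for almost all $x$. Corollary 1 and Theorem 2 therefore yield

**Corollary 2.** *Let (1) and (2) hold, and let the distinct values of $N(n)$ satisfy $L_{j+1}/L_j\to\rho\in[1,\infty]$. The following are equivalent:*

*(i) $\hat f_n(x)\to f(x)$ in probability at almost all $x$, for every continuous density with $1/2\le f\le3/2$;*

*(ii) $\hat f_n(x)\to f(x)$ in the mean square at almost all $x$, for every density $f\in L_2$;*

*(iii) $\hat f_n(x)\to f(x)$ completely at almost all $x$, for every density $f\in L_2$;*

*(iv) $\rho>1$.*

*Proof of Theorem 2.* We choose functions $g_i$ from Lemma 8, with parameters $k_i,\varepsilon_i,Q_i,v_i$, on consecutive disjoint groups of coordinates. Put

$$f_i=1+\sum_{j\le i}2^{-j-1}g_j,\qquad f=\lim_if_i.$$

The limit is uniform, so $f$ is a continuous density between $1/2$ and $3/2$.

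At step $i$, the function $f_{i-1}$ is Lipschitz in finitely many variables. Hence $\|S_Nf_{i-1}-f_{i-1}\|\le N^{-1/2}\|\nabla f_{i-1}\|$. Take $k_i\ge2^{i+1}$ so large that

$$(Q_i+1)\|S_Nf_{i-1}-f_{i-1}\|\le2^{-i}\quad\text{for }N\ge Q_i^4/4. \tag{12}$$

Require also that $\varepsilon_i\le1/(Q_j+1)$ for $j<i$, and that $Q_i^4/4$ exceed all degrees selected at earlier steps.

Next take $v_i\ge Q_i^2$ large. Since $L_{j+1}/L_j\to1$, each of the $Q_i+1$ intervals in (11) then contains a value $N(n)$. Select one such $n$ for each interval, and call the set of these $I_i$. By (1), for large $v_i$ the first $D(n)$ coordinates include the first $i$ groups for all $n\in I_i$.

For $n\in I_i$,

$$E\hat f_n-f_{i-1}-2^{-i-1}S_{N(n)}g_i=(S_{N(n)}f_{i-1}-f_{i-1})+\sum_{j>i}2^{-j-1}\Pi_{D(n)}S_{N(n)}g_j.$$

By (12) and Lemma 8, the norms of the right side, summed over $I_i$, total at most $2^{1-i}$. So its maximum modulus over $I_i$ tends to zero almost everywhere.

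The events

$$\Big\{\max_{n\in I_i}|S_{N(n)}g_i|>\varepsilon_i^{-1/2}k_i^{-3}\Big\}$$

are independent and have probabilities at least $1/40$. By the Borel–Cantelli lemma, at almost every point and for infinitely many $i$,

$$\max_{n\in I_i}|E\hat f_n|\ge\varepsilon_i^{-1/2}k_i^{-4}-2. \tag{13}$$

The right side tends to infinity. ∎

## 5. Rates of divergence

**Theorem 3.** *For all $L\ge2$,*

$$c\log L\le\sup_{\|f\|\le1}\Big\|\max_{N\le L}|S_Nf|\Big\|\le C\log L,$$

*where the supremum is taken over $f\in L_2(\gamma)$.*

The upper bound is (5), which uses only orthogonality. Menshov showed it to be sharp by constructing a special orthogonal system, see Kashin and Saakyan (1989). Theorem 3 says that the chaos decomposition already attains it.

**Theorem 4.** *There is a continuous density $f$, $1/2\le f\le3/2$, such that, for almost all $x$ and every $\delta<1/2$,*

$$\limsup_{N\to\infty}\frac{|S_Nf(x)|}{(\log N)^\delta}=\infty.$$

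In the other direction, the Menshov–Rademacher convergence theorem and Kronecker's lemma give $S_Nf=o(\log N)$ almost everywhere, for every $f\in L_2$. The worst almost everywhere growth thus has a logarithmic exponent between $1/2$ and $1$. We have not determined its value.

*Proof of Theorem 3.* Take $\Phi$ from Lemma 3 and put $F=\Phi^\flat$. By (8) and (9), $\|F^*\|\ge c/\varepsilon$, while $\|F\|\le1$. Apply Lemma 4 with $\Omega=e^{2/\varepsilon}$ and $T=\lceil2W\Omega^2\varepsilon^{-2}\rceil$, where $W\le\varepsilon^{-5}$. The polynomial $\tilde F$ has degree at most $e^{C/\varepsilon}$. Its chaos components are the $\tilde F_j$, in the order of their levels. By Lemma 4(b) and (5),

$$\Big\|\max_N|S_N\tilde F|\Big\|\ge\|F^*\|-C\ge c/\varepsilon.$$

For large $L$, take the largest $k$ with $e^{C/\varepsilon}\le L$. Then $1/\varepsilon\ge c\log L$. For bounded $L$ the assertion is trivial. ∎

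*Proof of Theorem 4.* Repeat the proof of Theorem 2 with $S_Nf$ in place of $E\hat f_n$. All degrees are now available and no coordinates are integrated out, so we may take $v_i=Q_i^2$. The degrees selected at step $i$ are then at most $2Q_i^5$, and their logarithms are at most $C/\varepsilon_i$. Since $k_i=2\log_2(1/\varepsilon_i)$, the assertion follows from (13). ∎

## References

[1] R. H. Cameron and W. T. Martin (1947), The orthogonal development of non-linear functionals in series of Fourier–Hermite functionals, *Ann. of Math.* **48**, 385–392.

[2] L. Carleson (1966), On convergence and growth of partial sums of Fourier series, *Acta Math.* **116**, 135–157.

[3] P. Chen, X. T. Duong, D. He, S. Lee and L. Yan (2020), Almost everywhere convergence of Bochner–Riesz means for the Hermite operators, arXiv:2006.05689.

[4] S. Dabo-Niang (2004), Density estimation by orthogonal series in an infinite dimensional space: application to processes of diffusion type I, *J. Nonparametr. Stat.* **16**, 171–186.

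[5] A. Delaigle and A. Meister (2019), Nonparametric density estimation for intentionally corrupted functional data, arXiv:1912.07879.

[6] E. B. Dynkin and A. Mandelbaum (1983), Symmetric statistics, Poisson point processes, and multiple Wiener integrals, *Ann. Statist.* **11**, 739–745.

[7] W. Greblicki and M. Pawlak (1985), Pointwise consistency of the Hermite series density estimate, *Statist. Probab. Lett.* **3**, 65–69.

[8] L. K. Grover (1997), Quantum mechanics helps in searching for a needle in a haystack, *Phys. Rev. Lett.* **79**, 325–328.

[9] W. Hoeffding (1963), Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58**, 13–30.

[10] R. A. Hunt (1968), On the convergence of Fourier series, in: *Orthogonal Expansions and their Continuous Analogues* (Southern Illinois Univ. Press, Carbondale) pp. 235–255.

[11] S. Janson (1997), *Gaussian Hilbert Spaces* (Cambridge University Press).

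[12] G. A. Karagulyan (2007), On unboundedness of maximal operators for directional Hilbert transforms, *Proc. Amer. Math. Soc.* **135**, 3133–3141.

[13] B. S. Kashin and A. A. Saakyan (1989), *Orthogonal Series* (Amer. Math. Soc.).

[14] C. E. Kenig, R. J. Stanton and P. A. Tomas (1982), Divergence of eigenfunction expansions, *J. Funct. Anal.* **46**, 28–44.

[15] A. N. Kolmogorov (1924), Une contribution à l'étude de la convergence des séries de Fourier, *Fund. Math.* **5**, 96–97.

[16] M. Ledoux and M. Talagrand (1991), *Probability in Banach Spaces* (Springer).

[17] P. W. Shor (1995), Scheme for reducing decoherence in quantum computer memory, *Phys. Rev. A* **52**, R2493–R2496.

[18] E. M. Stein (1961), On limits of sequences of operators, *Ann. of Math.* **74**, 140–170.

[19] E. M. Stein (1970), *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory* (Princeton University Press).
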